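# The Unicity Distance of Flow-Model Encryption at Large Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Du and Yuan encrypt a dataset in $\mathbb R^m$ by applying one secret orthogonal matrix in the feature space of a public flow model. When the flow has KL error $\kappa$, their security bound can become vacuous after about $1/\kappa$ records. We determine how far a better choice of flow can go against their computationally unbounded adversary.

We consider scale-normalized flows that are $L$-Lipschitz in both directions, with $L$ superpolynomial in the dimension and the sample sizes. The data density is within a factor $1\pm\epsilon$ of the Gaussian and has the Gaussian radial law. If $\kappa$ is the largest KL error in this class, the number of records that can be protected from reconstruction in the worst case is
$$(1+o(1))\binom m2\frac{\log L}{\kappa}.$$
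Below this number, two public random layers hide both the key and the records. Conversely, for every training algorithm, even one that sees the private records and further public samples, some distribution in the class lets the adversary locate all but this many records in expectation.

## 1. Introduction

A generative model is never exact, and a security proof that rests on one has to pay for its errors. Wu, Du and Yuan (2020) let a data provider train a flow $f$, draw a secret orthogonal matrix $A$, and release $f^{-1}(Af(s_i))$ for each of $n$ records $s_i$. Their adversary knows $f$ and the data distribution, and has unlimited computing power. They prove that it finds $A$ with tolerance $\theta$ with probability at most
$$\theta+\delta(\mathcal H_0^n,\mathcal H_1^n).\tag{1}$$
Here $\delta$ is total variation distance, $\mathcal H_0$ is the standard Gaussian, and $\mathcal H_1$ is the law of a rotated feature for a given key.

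Bound (1) offers only one way to encrypt more records, which is to fit the data better. We ask how many records one key can protect if the provider may choose the flow and the training algorithm freely.

For classical ciphers, Shannon's *unicity distance* suggests the answer: divide the entropy of the key by the redundancy of one record. Three features of this scheme stand in the way.

1. The key is continuous, so it has no finite entropy.
2. The key acts linearly, so an adversary may find it approximately long before it is determined.
3. The flow is fitted to the private records, so it could be designed to make wrong decryptions look plausible.

We show that there is nevertheless a sharp answer. The key is worth $\log L$ nats for each of its $d=\binom m2$ degrees of freedom, where $L$ is the Lipschitz constant of the flow. The following statements assume that $L$ is superpolynomial in the other parameters.

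- **Construction.** Take any flow trained without the private records. Assume that its features have KL error $\kappa$, a bounded angular density and a regular radial density. We append two public random layers of joint Lipschitz constant $L$, which barely change the generative model. For up to $(1-o(1))\,d\log L/\kappa$ records, key recovery then succeeds with probability at most $\theta+o(1)$. No fixed function of the dataset can be guessed noticeably better than from the feature norms.
- **Reconstruction attack.** On a class of near-Gaussian distributions, no training algorithm that outputs scale-normalized $L$-bi-Lipschitz flows protects more records, even in the leading constant. The algorithm may see the private records and additional public samples.
- **Key attack.** On the same class, the key itself is lost once $n\gg d\log L/\kappa$. This assumes that the flow is trained without the private records and that its features are within total variation $3/4$ of Gaussian.

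On this class, the guarantee of Wu, Du and Yuan can therefore be extended by a factor of order $m^2\log L$ in the number of records, and no further. The results are information-theoretic. Our layers have a very long description, and our attacks are not efficient.

## 2. Related Work

Liu, Giannella and Kargupta (2006) attacked secret rotations of raw data using known plaintexts and principal components. Wu, Du and Yuan (2020) first make the data Gaussian, which removes principal directions. The recent Decoy system (Segalini et al., 2026) does the same and proves reconstruction bounds for ideal Gaussian encodings. Our security theorem covers datasets whose features are easily distinguished from Gaussian.

Carlini et al. (2021) and Xiao, Suh and Devadas (2024) prove limits on the privacy of encodings that remain useful for learning. Our attacks assume nothing about utility, and they recover the records or the key.

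The unicity distance is due to Shannon (1949); see also Hellman (1977). The flow plays the part of the encoder in honey encryption (Juels and Ristenpart, 2014). Our guarantee for functions of the dataset follows the definition of entropic security (Russell and Wang, 2006; Dodis and Smith, 2005). Ryabko (2023) achieves entropic security for unknown sources with a key about as long as the redundancy of a universal code. These ciphers have finite keys and act on the whole message. Here the secret operation must be a single rotation, reused on each record.

Several of our tools are borrowed. Radius-dependent rotations preserve the Gaussian, as used by Hyvärinen and Pajunen (1999), and our layers are coupling layers (Dinh et al., 2014) in polar coordinates. The security proof is a soft-covering argument (Wyner, 1975; Han and Verdú, 1993). The hard distributions are paired perturbations as in Paninski (2008). Lemma 3 adapts the comparison of information with estimation error found in Guo et al. (2005) and Méasson et al. (2009).

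## 3. Preliminaries

The private records $s_1,\dots,s_n\in\mathbb R^m$ are i.i.d. from $\mathcal D$. Throughout, $m\ge3$, $d=\binom m2$ and $\mathcal H_0=\mathcal N(0,I_m)$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, and $f_\#\mathcal D$ for the law of $f(s)$ when $s\sim\mathcal D$.

### 3.1 Redundancy

Write a nonzero vector as $e^t\omega$ with $\|\omega\|=1$, and let $\mathrm d\omega$ be the uniform probability measure on the sphere.

**Definition 1 (Regular features).** A distribution $\mathcal G$ is *$(b,K)$-regular* if it has density $q(t)\,w(e^t\omega)$ with respect to $\mathrm dt\,\mathrm d\omega$, where

- $0\le w\le b$, and $\int w(e^t\omega)\,\mathrm d\omega=1$ for every $t$;
- $q$ is absolutely continuous with $\int|q'|\le K$.

Its *redundancy* is $\kappa=\mathbb E_{z\sim\mathcal G}\log w(z)$.

The chain rule gives $\kappa\le\mathrm{KL}(\mathcal G\|\mathcal H_0)$. The condition on $q$ gives $\sup q\le K/2$ and, by telescoping,
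$$\int_{\mathbb R^n}\Big|\prod_i q(t_i+a_i)-\prod_i q(t_i)\Big|\,\mathrm dt\le K\sum_i|a_i|.\tag{2}$$
For $\mathcal H_0$, the density $q$ is unimodal with maximum at most $\sqrt{m/\pi}$ by Stirling's bound. So we may take $K=2\sqrt m$.

**Definition 2 (Near-Gaussian data).** For $0<\epsilon\le1$, the class $\mathcal C_\epsilon$ consists of the distributions whose density relative to $\mathcal H_0$ lies in $[1-\epsilon,1+\epsilon]$ and whose norm has the same law as under $\mathcal H_0$.

These distributions are $(2,2\sqrt m)$-regular. By convexity, their redundancy is at most
$$\kappa_\epsilon=\frac{1+\epsilon}2\log(1+\epsilon)+\frac{1-\epsilon}2\log(1-\epsilon)=\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k-1)}.\tag{3}$$

### 3.2 Flow model

**Definition 3 ($L$-flow).** An *$L$-flow* is a bijection $f$ of $\mathbb R^m$ such that $f$ and $f^{-1}$ are $L$-Lipschitz and $\|f(s)\|\le m(1+\|s\|)$ for all $s$.

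The last condition normalizes the scale of the features. If we only know $\|f(0)\|\le L$ in its place, then $f/L$ is an $L^2$-flow with the same ciphertexts.

A *training algorithm* is any randomized measurable rule that outputs a flow. Its input is the $n$ private records and $N\ge0$ further independent samples from $\mathcal D$, which are public.

### 3.3 Encryption algorithm

We keep the encryption rule of Wu, Du and Yuan and change only the flow. Given $L$ and $\eta\in(0,1)$, set
$$\zeta=L^{-\eta/70},\qquad\alpha=\zeta^7,\qquad\lambda=L/8,\qquad\phi(\omega)=\frac\alpha m\,\omega^\top J\omega\in[0,\alpha],$$
where $J=\mathrm{diag}(1,\dots,m)$.

Let $(R_k)_{k\in\mathbb Z}$ be independent and uniform on $SO(m)$. Interpolate them by
$$R(k+u)=R_k\exp\big(u\,\mathrm{Log}(R_k^\top R_{k+1})\big),\qquad 0\le u\le1,$$
where $\mathrm{Log}$ is a measurable choice of skew-symmetric logarithm of norm at most $\pi$. Our two layers fix the origin and are otherwise given by
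$$\mathrm{Stretch}(x)=e^{\phi(x/\|x\|)}x,\qquad\mathrm{Twist}(x)=R(\lambda\log\|x\|)\,x.$$
Put $\Psi=\mathrm{Twist}\circ\mathrm{Stretch}$.

> **Algorithm 1: Encryption with a twisted flow**
>
> **Input:** records $s_1,\dots,s_n$, a base flow $f_0$, and parameters $L,\eta$.
> 1. Draw $R$. Publish $R$, $f_0$ and $f=\Psi^{-1}\circ f_0$.
> 2. Draw the secret key $A$ uniformly from $O(m)$.
> 3. Compute $x_i=f(s_i)$ and $\hat x_i=Ax_i$, and release $f^{-1}(\hat x_i)$.

**Lemma 1.** Suppose $\zeta\le1/3$.

1. $\Psi^{-1}$ is an $L$-flow, and $\Psi$ preserves $\mathrm dt\,\mathrm d\omega$.
2. Each $R(u)$ is uniform on $SO(m)$. The restrictions of $R$ to sets at mutual distance at least $2$ are independent.
3. $\delta(\Psi_\#\mathcal H_0,\mathcal H_0)\le\sqrt m\,\alpha$.

*Proof.* The layers are inverted by replacing $\phi$ with $-\phi$ and $R$ with $R^\top$. Away from the origin, the stretch and its inverse have derivative of norm at most $e^\alpha(1+2\alpha)\le2$. Since $R$ is $\pi$-Lipschitz, for $0<\|x\|\le\|y\|$ we have
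$$\|\mathrm{Twist}(x)-\mathrm{Twist}(y)\|\le\|x-y\|+\pi\lambda\|x\|\log\frac{\|y\|}{\|x\|}\le4\lambda\|x-y\|.$$
The same holds for the inverse. So $\Psi^{\pm1}$ are $L$-Lipschitz, and clearly $\|\Psi^{-1}(s)\|\le\|s\|$. The stretch translates $t$ for fixed $\omega$, and the twist rotates $\omega$ for fixed $t$. This proves part 1.

The matrix $R_k$ is uniform and independent of $R_k^\top R_{k+1}$, so $R(u)$ is uniform. It depends only on $R_{\lfloor u\rfloor}$ and $R_{\lfloor u\rfloor+1}$, which proves part 2. The twist preserves $\mathcal H_0$, so part 3 follows from (2). ∎

### 3.4 Adversary and orthogonal matrix

We use the notions of Wu, Du and Yuan. A *strong adversary* knows $\mathcal D$, the algorithm, the flow, all public information and the ciphertexts. Its computation is unrestricted.

Let $v$ be the uniform probability measure on $O(m)$. Let $\rho_\theta$ be the smallest radius for which a closed Frobenius ball in $O(m)$ has volume at least $\theta$. An output $\tilde A\in O(m)$ is a *successful recovery with tolerance $\theta$* if $\|\tilde A-A\|_F\le\rho_\theta$.

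To measure reconstruction, we use the *$\ell$-cubes* $\ell(k+[0,1)^m)$ with $k\in\mathbb Z^m$. The adversary outputs an unordered list of $n$ cubes. A record is *missed* if it lies in none of them.

**Lemma 2.** Let $\omega$ be uniform on the unit sphere of a $k$-dimensional subspace of $\mathbb R^m$, and let $U$ be uniform on $O(m)$. For $r,u>0$:

1. $\omega$ is within distance $r$ of a given line through the origin with probability at most $r^{k-1}$.
2. Each of the events $\|JU-UJ\|\le r$ and $\|U-I\|_F\le r$ has probability at most $r^d$.
3. For a nonzero symmetric operator $M$ on the subspace, $\mathbb P[\,|\omega^\top M\omega|\le u\|M\|\,]\le2\sqrt{ku}$.
4. For every $c$, $\mathbb P[\,|\operatorname{tr}U-c|\le u\,]\le8\sqrt m\,u^{1/4}$.
5. For $r\le1$, $O(m)$ has an $r$-net in operator norm with at most $(12/r)^d$ points.

*Proof.* (1) Assume $k\ge2$ and $r\le1$. The worst case is a line inside the subspace. The squared distance then has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$. This stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$, whose distribution function at $r^2$ is $r^{k-1}$.

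(2) The entries of $JU-UJ$ are $(i-j)U_{ij}$. So either event puts column $j$ of $U$ within $r$ of the $j$th axis, for every $j$. Reveal the columns in order and apply part 1 with $k=m,\dots,1$.

(3) Assume $u\le1/2$. After scaling and rotating, $\|M\|=1$ and $Me_1=e_1$. Write $\omega=g/\|g\|$ with $g$ Gaussian, and condition on $g_2,\dots,g_k$. Then $\|g\|^2=g_1^2+y$ and $g^\top Mg=g_1^2+a$ with $|a|\le y$. The event confines $g_1^2$ to an interval of length
$$l=\frac{2u(y-a)}{1-u^2}\le\frac{16uy}3.$$
Such an interval has probability at most $\sqrt{2l/\pi}$. Now use $\mathbb E\sqrt y\le\sqrt k$.

(4) Write $U=U'(I-2\omega\omega^\top)$, where $U'$ is uniform and $\omega$ is an independent uniform unit vector in $\mathbb R^m$. Then $\operatorname{tr}U-c=\omega^\top M\omega$ with $M=(\operatorname{tr}U'-c)I-U'-U'^\top$, and $\|M\|\ge|U'_{12}+U'_{21}|$.

Given the first column of $U'$, the entry $U'_{12}$ has the law of $y\omega'_1$, where $y=(1-U_{11}'^2)^{1/2}$ and $\omega'$ is uniform on $S^{m-2}$. For $|a|\le1$, the matrix $e_1e_1^\top-a^2I$ has norm at least $1/2$. Part 3 therefore gives $\mathbb P[|\omega_1'-a|\le r]\le4\sqrt{mr}$, and this extends to $|a|>1$ by monotonicity. Part 1 gives $\mathbb P[y\le r]\le r^2$, so $\mathbb Ey^{-1/2}\le4/3$. Hence $\mathbb P[\|M\|\le\sqrt u]\le6\sqrt m\,u^{1/4}$. On the complementary event, part 3 contributes at most $2\sqrt m\,u^{1/4}$.

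(5) This is the standard argument of Szarek (1982). The exponential is $1$-Lipschitz on skew-symmetric matrices and maps their ball of radius $\pi$ onto $SO(m)$. That ball has an $r$-net of size at most $(1+2\pi/r)^d$, and $O(m)$ has two components. ∎

## 4. Main Theorems

We first state the security theorem, the two attacks and the resulting threshold. The proofs follow in Sections 4.1–4.4.

**Theorem 1 (Security).** Fix $\eta\in(0,1)$, a distribution $\mathcal D$, and a base flow $f_0$ that does not depend on the private records. Suppose that $(f_0)_\#\mathcal D$ is $(b,K)$-regular with redundancy $\kappa$, and that
$$L\ge\max(m,n,b,K)^{70/\eta},\qquad n\kappa\le(1-\eta)\,d\log L.$$
Put $\xi=13L^{-\eta^2/(70\log(eb))}$. Algorithm 1 has the following properties, where probabilities include the draw of $R$.

(a) For every $\theta$, a strong adversary recovers $A$ with tolerance $\theta$ with probability at most $\theta+\xi$.

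(b) Let $h$ be any fixed measurable function of the dataset with countably many values. Let $\mathrm{opt}(h)$ be the best probability of guessing it from $\|f_0(s_1)\|,\dots,\|f_0(s_n)\|$. A strong adversary guesses it with probability at most $\mathrm{opt}(h)+\xi$.

(c) The generative distributions $(f^{-1})_\#\mathcal H_0$ and $(f_0^{-1})_\#\mathcal H_0$ are within total variation $\xi$.

The norms in (b) are revealed by the original scheme even when its flow is perfect. We have not optimized the constant $70$.

**Theorem 2 (Reconstruction attack).** Let $0<\ell\le(n+N)^{-3/m}$. For every training algorithm that outputs $L$-flows, there are $\mathcal D\in\mathcal C_\epsilon$ and a strong adversary whose list of $n$ $\ell$-cubes misses, in expectation, at most
$$1+\frac d{\kappa_\epsilon}\log\frac{(7mn)^3L}{\ell}$$
records.

**Theorem 3 (Key attack).** There is an absolute constant $C$ with the following property. For every training algorithm that outputs $L$-flows and ignores the private records, there are $\mathcal D\in\mathcal C_\epsilon$ and a strong adversary with output $\tilde A$ such that
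$$\mathbb P\Big[\delta(f_\#\mathcal D,\mathcal H_0)\le\tfrac34\ \text{ and }\ \|\tilde A-A\|_F>n^{-3}\Big]\le\frac{C\,d\log\big(Lm(n+N)\big)}{n\kappa_\epsilon}.$$

Theorems 1 and 2 match up to a constant factor once $L$ is a sufficiently large power of $m(n+N)/\ell$. For superpolynomial $L$, the leading constants agree.

**Corollary 1 (Sharp threshold).** Let the parameters vary so that
$$n\to\infty,\qquad\ell\le\tfrac13(n+N)^{-6/m},\qquad\log\frac{m(n+N)}\ell=o(\log L).$$
Fix $\eta\in(0,1)$ and put $n^*=d\log L/\kappa_\epsilon$.

1. If $n\le(1-\eta)n^*$, one random $L$-flow, drawn without any data, has the following property for each $\mathcal D\in\mathcal C_\epsilon$. Every strong adversary recovers the key with tolerance $\theta$ with probability at most $\theta+o(1)$, and misses *all* records with probability $1-o(1)$.
2. For every training algorithm that outputs $L$-flows, some $\mathcal D\in\mathcal C_\epsilon$ lets a strong adversary miss at most $(1+o(1))n^*$ records in expectation.
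3. Suppose $n/n^*\to\infty$. Suppose also that the algorithm in part 2 ignores the private records and achieves $\delta(f_\#\mathcal D,\mathcal H_0)\le3/4$ with probability $1-o(1)$, uniformly on $\mathcal C_\epsilon$. Then some $\mathcal D\in\mathcal C_\epsilon$ lets a strong adversary recover the key, with any fixed tolerance, with probability $1-o(1)$.

To compare with (1), take $f_0$ to be the identity and take $\mathcal D\in\mathcal C_\epsilon$ with relative density $1\pm\epsilon$ everywhere. Distinguishing $\mathcal D^n$ from $\mathcal H_0^n$ amounts to distinguishing a biased coin from a fair one. So (1) becomes vacuous when $n\kappa_\epsilon\to\infty$, and by Lemma 1(3) this remains true after twisting. Yet the twisted scheme stays secure until $n\kappa_\epsilon$ is almost $d\log L$.

### 4.1 Proof of security

The idea is as follows. Because of the stretch, the norm of a decrypted feature depends slightly on the key that was tried. The twist turns a tiny difference in norms into an independent rotation. Keys that differ by somewhat more than $1/L$, apart from sign changes of their columns, therefore give almost independent decryptions. There are about $L^d$ such keys, and about an $e^{-n\kappa}$ fraction of them give plausible data. When $n\kappa<d\log L$, the plausible keys are numerous and evenly spread.

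*Proof of Theorem 1.* The hypothesis gives $m,n,b,K\le1/\zeta$. In particular $\zeta\le1/3$ and $\lambda\alpha\ge2$. Part (c) follows from Lemma 1(3). For (a) and (b), we may assume that the adversary is deterministic.

**Step 1: the joint law.** Write $\hat x_i=e^{t_i}\omega_i$. The adversary's view is $V=(R,t,\omega)$. For a candidate key $B$, define
$$u_i(B)=t_i+\phi(B^\top\omega_i),\qquad z_i(B)=\Psi(B^\top\hat x_i)=e^{u_i(B)}R(\lambda u_i(B))B^\top\omega_i,$$
and put $Z(B)=\prod_iw(z_i(B))$. The true base features are $z_i(A)=f_0(s_i)$. By Lemma 1(1), the law $P$ of $(A,V)$ has density
$$Z(B)\prod_iq(u_i(B))$$
with respect to $\mathrm dv(B)\,\mathrm dR\,\mathrm dt\,\mathrm d\omega$, where $\mathrm dR$ is the law of $R$.

Let $Q$ be the law of $V$ under which $R$ has this same law, $t_i\sim q$, the $\omega_i$ are uniform, and all of these are independent. Let $\mathcal E$ be the event that $|t_i-t_j|>2\alpha$ for all $i\ne j$. Then $Q(\mathcal E^c)\le n(n-1)K\alpha$.

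On $\mathcal E$, we have $\lambda|u_i(B)-u_j(B')|\ge2$ for all $i\ne j$ and all $B,B'$. Fix $(t,\omega,B)$ with $t\in\mathcal E$. By Lemma 1(2), the directions of $z_1(B),\dots,z_n(B)$ are independent and uniform over the randomness of $R$. In particular $\mathbb E_RZ(B)=1$.

Define the measure $P'=\mathbf 1_{\mathcal E}Z(B)\,\mathrm dv(B)\,\mathrm dQ$, which has mass $Q(\mathcal E)$. Integrating over $R$ first and using (2) gives $\|\mathbf 1_{\mathcal E}P-P'\|_1\le nK\alpha$. Hence $P(\mathcal E^c)\le n^2K\alpha$, and
$$\|P-P'\|_1\le2n^2K\alpha\le2\zeta^4.$$

**Step 2: truncation.** Put $\Gamma=(1-\eta/2)d\log L$ and $\beta=\eta/(4\log(eb))$. For $0\le y\le b$,
$$y^{1+\beta}-1-(1+\beta)(y-1)\le\beta(1+\beta)b^\beta\,(y\log y-y+1).$$
Indeed, both sides vanish with their first derivatives at $y=1$, and the second derivatives are ordered. Also $(1+\beta)b^\beta\le e^{\eta/4}$. Taking $y=w$ and integrating against $q(t)\,\mathrm dt\,\mathrm d\omega$ gives
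$$\mathbb E\,w(f_0(s_1))^\beta\le\exp(\beta e^{\eta/4}\kappa).$$
Since $e^{\eta/4}(1-\eta)\le1-3\eta/4$, Markov's inequality yields
$$P[Z(A)>e^\Gamma]\le p_0:=L^{-\eta^2d/(16\log(eb))}.$$
Set $Y(B)=\mathbf 1_{\mathcal E}\,Z(B)\,\mathbf 1[Z(B)\le e^\Gamma]$. We conclude that
$$\big\|P-Y(B)\,\mathrm dv(B)\,\mathrm dQ\big\|_1\le\Delta:=2\zeta^4+p_0.\tag{4}$$

**Step 3: pairs of keys.** Put $r=\zeta^{-21}/L$. For keys $B,B'$, let $M=BJB^\top-B'JB'^\top$. Call the pair *near* if $\|M\|\le r$, and *far* otherwise.

With $U=B^\top B'$ we have $\|M\|=\|JU-UJ\|$. By Lemma 2(2), the keys near a given $B$ have volume at most $r^d$. For these we will use
$$\mathbb E_R[Y(B)Y(B')]\le e^\Gamma,\qquad e^\Gamma r^d=\zeta^{14d}.\tag{5}$$

Say that index $i$ *collides* if $\lambda|u_i(B)-u_i(B')|<2$, that is, if $|\omega_i^\top M\omega_i|<16m/(L\alpha)$. Let $c$ be the number of colliding indices. Under $Q$, the indices collide independently. For a far pair, Lemma 2(3) bounds each collision probability by $8m\zeta^7\le8\zeta^6$. Therefore
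$$\mathbb E_Q\big[b^c\,\mathbf 1[c\ge1]\big]\le(1+8b\zeta^6)^n-1\le9\zeta^4.\tag{6}$$

On $\mathcal E$, the pairs $(z_i(B),z_i(B'))$ are independent across $i$ over the randomness of $R$. The mean of $w(z_i(B))w(z_i(B'))$ is $1$ if $i$ does not collide, and is at most $b$ in any case. Thus
$$\mathbb E_R[Y(B)Y(B')]\le b^c.\tag{7}$$
Moreover, if $\mathcal E$ holds and $c=0$, the two candidate datasets are independent over $R$.

**Step 4: the key.** By Lemma 2(5), we can partition $O(m)$ into at most $(24\sqrt m\,\zeta^{-7})^d\le\zeta^{-11d}$ cells of Frobenius diameter at most $\zeta^7$. Discard null cells, and put $W_T=\int_TY(B)\,\mathrm dv(B)$ for each cell $T$. By (5)–(7),
$$\mathbb E_QW_T^2\le(1+9\zeta^4)\,v(T)^2+\zeta^{14d}\,v(T).$$
By (4), $\sum_T\mathbb E_QW_T\ge1-\Delta$. The Cauchy–Schwarz inequality now gives
$$\Big(\mathbb E_Q\sum_T|W_T-v(T)|\Big)^2\le\sum_T\frac{\mathbb E_Q(W_T-v(T))^2}{v(T)}\le9\zeta^4+\zeta^{3d}+2\Delta\le14\zeta^4+2p_0.$$

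For any output $\tilde A$, the cells meeting the ball of radius $\rho_\theta$ about $\tilde A$ lie in the ball of radius $\rho_\theta+\zeta^7$. The open ball of radius $\rho_\theta$ has volume at most $\theta$.

To bound the remaining shell, note that $\|U-I\|_F^2=2m-2\operatorname{tr}U$ and $\rho_\theta\le2\sqrt m$. So the shell confines the trace to an interval of half-length at most $m\zeta^7\le\zeta^6$. By Lemma 2(4), its volume is at most $8\zeta$.

Using (4), the success probability is at most
$$\theta+8\zeta+\Delta+\sqrt{14\zeta^4+2p_0}\le\theta+10\zeta+3\sqrt{p_0}\le\theta+\xi.$$
This proves (a).

**Step 5: the records.** Regard $h$ as a function of the base features. For each value $a$, put
$$W_a=\int Y(B)\,\mathbf 1[h(z_1(B),\dots,z_n(B))=a]\,\mathrm dv(B).$$
By (4), the adversary succeeds with probability at most
$$\Delta+\mathbb E_Q\sup_aW_a\le\Delta+\mathbb E_Q\sup_a\mathbb E_RW_a+\Big(\mathbb E_Q\sum_a\operatorname{Var}_RW_a\Big)^{1/2}.\tag{8}$$

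Let $g(u)$ be the best probability of guessing $h$ given that the base features have log-norms $u_1,\dots,u_n$. On $\mathcal E$, weighting $R$ by $Z(B)$ gives the points $z_i(B)$ exactly this conditional law, with $u=u(B)$. Hence $\mathbb E_RW_a\le\int g(u(B))\,\mathrm dv(B)$ for every $a$. By (2), the middle term of (8) is at most $\mathrm{opt}(h)+nK\alpha\le\mathrm{opt}(h)+\zeta^5$.

Expand each variance in (8) as an integral of covariances over $(B,B')$. These covariances vanish off $\mathcal E$, and also when $c=0$. Otherwise their sum over $a$ is at most $\mathbb E_R[Y(B)Y(B')]$. By (5)–(7),
$$\mathbb E_Q\sum_a\operatorname{Var}_RW_a\le9\zeta^4+\zeta^{14d}\le10\zeta^4.$$
So (8) is at most $\mathrm{opt}(h)+2\zeta+p_0\le\mathrm{opt}(h)+\xi$. This proves (b). ∎

### 4.2 Proof of the reconstruction attack

We hide a random sign in the density on each pair of opposite cubes. The adversary knows all the signs, while the provider has evidence only about cubes that contain a sample. Trying every key leaves about $L^d$ candidate datasets. The signs then act as a noisy observation of the correct candidate.

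The training algorithm may make the candidates overlap in complicated ways. The next lemma needs only their number.

**Lemma 3.** Let $X$ be a random vector with finitely many coordinates, each in $\{-1,0,1\}$. Given $X$, let $\sigma_j\in\{-1,1\}$ be independent with means $\epsilon X_j$. Then
$$\sum_j\mathbb E\operatorname{Var}(X_j\mid\sigma)\le H(X)/\kappa_\epsilon,$$
where $H$ is Shannon entropy.

*Proof.* A sign with mean $u$ has entropy $\log2-\kappa_{|u|}$. By (3), $\kappa_{\epsilon|y|}\le\kappa_\epsilon y^2$ for $|y|\le1$, with equality for $y\in\{-1,0,1\}$. Put $\mu_j=\mathbb E[X_j\mid\sigma_{<j}]$. The chain rule gives
$$H(X)\ge\sum_jI(X;\sigma_j\mid\sigma_{<j})=\sum_j\mathbb E\big[\kappa_{\epsilon|X_j|}-\kappa_{\epsilon|\mu_j|}\big]\ge\kappa_\epsilon\sum_j\mathbb E\operatorname{Var}(X_j\mid\sigma_{<j}).$$
Conditioning on the remaining signs can only reduce each expected variance. ∎

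*Proof of Theorem 2.*

**The distributions.** Group the $\ell$-cubes into pairs $(C_j^+,C_j^-)$ with $C_j^-=-C_j^+$ up to boundaries. For a sign sequence $\sigma$, let $\mathcal D_\sigma$ have density $1\pm\epsilon\sigma_j$ on $C_j^\pm$, relative to $\mathcal H_0$. The perturbation is odd, so $\mathcal D_\sigma\in\mathcal C_\epsilon$.

Draw $\sigma$ uniformly and run the scheme on $\mathcal D_\sigma$. It suffices to prove the bound on average over $\sigma$.

**A good event.** Let $\Omega$ be the event that:

- no two of the $n+N$ samples lie in the same pair of cubes;
- every private record has norm at most $2n\sqrt m$;
- every private record is more than $\mu=\ell/(16mn^2)$ from the boundary of its cube.

A pair of cubes has mass at most $\ell^m$, so the first condition fails with probability at most $1/(2n)$. Averaged over $\sigma$, each single record is Gaussian. Markov's inequality then bounds the failure probability of the second condition by $1/(4n)$. A Gaussian coordinate reduced modulo $\ell$ has density at most $2/\ell$, so the third condition fails with probability at most $4mn\mu/\ell=1/(4n)$. Thus $\mathbb P(\Omega^c)\le1/n$.

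From now on, condition on $\Omega$. Set $X_j=\pm1$ if $C_j^\pm$ contains a private record, and $X_j=0$ otherwise. Let $V$ consist of the public samples, the flow and the rotated features.

**Counting candidates.** We have $\|\hat x_i\|=\|f(s_i)\|\le3nm^{3/2}$. If $\|B-A\|\le\mu/(3nm^{3/2}L)$, then
$$\|f^{-1}(B^\top\hat x_i)-s_i\|\le\mu\quad\text{for all }i.$$
So decrypting with $B$ gives the correct cubes. By Lemma 2(5), given $V$, the vector $X$ has at most
$$\big(576\,m^{5/2}n^3L/\ell\big)^d\le\big((7mn)^3L/\ell\big)^d\tag{9}$$
possible values. In particular, only finitely many of its coordinates can be nonzero.

**The signs as a channel.** Given the samples, $\sigma$ is independent of $(f,A)$. By Bayes' rule, its coordinates are conditionally independent. If pair $j$ contains no public sample, then $\sigma_j$ has conditional mean $\epsilon X_j$. If it does contain one, then $X_j=0$.

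This conditional law depends on the private records only through $X$. Lemma 3 therefore applies conditionally on $V$, to the coordinates that can be nonzero. With (9), it gives
$$\sum_j\mathbb E\operatorname{Var}(X_j\mid V,\sigma)\le\frac d{\kappa_\epsilon}\log\frac{(7mn)^3L}\ell.\tag{10}$$

**The adversary.** A strong adversary knows $V$ and $\sigma$. It draws $(s'_1,\dots,s'_n,A')$ from the conditional law of $(s_1,\dots,s_n,A)$ given $V$, $\sigma$ and $\Omega$. It lists the cubes of the $s_i'$. Where this law is undefined, its output is arbitrary.

Let $X'$ be the occupancy vector of the $s_i'$, and let $F$ be the number of missed records. Both $X$ and $X'$ have $n$ nonzero entries, and $\langle X,X'\rangle\le n-F$. Hence $F\le\frac12\|X-X'\|^2$.

The two vectors are conditionally i.i.d., so $\frac12\mathbb E\|X-X'\|^2$ equals the left side of (10). Removing the conditioning on $\Omega$ adds at most $n\,\mathbb P(\Omega^c)\le1$ to $\mathbb EF$. ∎

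### 4.3 Proof of the key attack

The list from Theorem 2 is unordered. When the flow is independent of the records, the feature norms restore enough of the order to determine the key.

*Proof of Theorem 3.* Run the preceding adversary with $\ell=1/(100mL(n+N)^3)$, and output $\tilde A=A'$. We again average over $\sigma$. Put $U=A'^\top A$ and $\nu=L\ell\sqrt m$.

On $\Omega$, the resampled records satisfy $f(s_k')=A'^\top\hat x_k=Ux_k$. So for each record $i$ that is not missed, there is an index $k$ with
$$\|Ux_k-x_i\|\le\nu.\tag{11}$$

Given $(\sigma,f)$, the features $x_i$ are i.i.d. Whenever $\delta(f_\#\mathcal D_\sigma,\mathcal H_0)\le3/4$, couple them with vectors $g_i\sim\mathcal H_0$ so that the pairs $(x_i,g_i)$ are independent and $\mathbb P[x_i=g_i]\ge1/4$. Call $i$ *clean* if $x_i=g_i$. On the event that $f$ is this accurate, we exclude four failures.

1. $\Omega$ fails or $F>n/10$. This has probability at most $1/n+10\,\mathbb EF/n$.
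2. Fewer than $n/5$ indices are clean. By Hoeffding's inequality, this has probability at most $e^{-n/200}$.
3. Some $k\ne i$ satisfy $\big|\|x_k\|-\|g_i\|\big|\le\nu$. The density of $\|g_i\|$ is at most $1$, so this has probability at most $2n^2\nu\le1/n$.
4. Some slab $\{x:|\langle y,x\rangle|\le1/100\}$ with $\|y\|=1$ contains at least $n/10$ of the $g_i$.

For the fourth event, each slab has Gaussian mass below $1/100$, and slabs have VC dimension $O(m)$. The largest difference between empirical and true mass over such a class has mean $O(\sqrt{m/n})$ (Vershynin, 2018, Theorem 8.3.23). Its variance is at most $1/n$ by bounded differences. So the fourth event has probability $O(m/n)$.

By Theorem 2, the four probabilities sum to at most the bound claimed.

Outside these events, at least $n/10$ indices are clean and not missed. For each of them, (11) must hold with $k=i$, because $U$ preserves norms and the third failure did not occur. Thus $\|(U-I)g_i\|\le\nu$.

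Let $y$ be a top right singular vector of $U-I$. One of these $g_i$ lies outside the slab of $y$, so $\|U-I\|\le100\nu$. Therefore $\|\tilde A-A\|_F\le100\sqrt m\,\nu\le n^{-3}$. ∎

### 4.4 Proof of the threshold

*Proof of Corollary 1.* For part 1, apply Theorem 1 with $f_0$ the identity, $b=2$ and $K=2\sqrt m$. The flow $\Psi^{-1}$ is an $L$-flow by Lemma 1. The hypotheses of the theorem eventually hold, and $n^2\xi\to0$. Part (a) gives the claim about the key.

For the records, let $h$ be the cube of $s_i$. Given the norms, the direction of $s_i$ has density at most $2$. The directions that put $s_i$ in a given cube lie within $\ell\sqrt m/\|s_i\|$ of a line. Lemma 2(1) and Stirling's bound give
$$\mathrm{opt}(h)\le2(\ell\sqrt m)^{m-1}\,\mathbb E\|s_i\|^{1-m}\le\sqrt2\,e^{m/2}\ell^{m-1}\le(3\ell)^{m-1}\le n^{-4}.$$
Apply Theorem 1(b) to each record and each entry of the list. The probability that any record is listed is at most $n^{-2}+n^2\xi=o(1)$.

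Part 2 follows directly from Theorem 2. Part 3 follows from Theorem 3, since Lemma 2(2) gives $\rho_\theta\ge\theta^{1/d}\ge\theta$, which eventually exceeds $n^{-3}$. ∎

## 5. Applications

Theorem 1 gives a budget of ciphertexts per key in two of the settings considered by Wu, Du and Yuan. These are statements about security only. We make no claim about the accuracy of models trained on the ciphertexts.

### 5.1 Supervised training

Give each class its own twist and key, and condition on the labels. The other classes then tell a strong adversary nothing about a given class, so Theorem 1 applies to each class whose base flow meets its hypotheses. The number $n$ counts every record of that class encrypted under the key, including test records.

### 5.2 Training with shared gradients

Suppose that several agents share a key and compute gradients from ciphertexts alone. An observer of the gradients can be simulated by a strong adversary. Theorem 1 then applies with $n$ equal to the total number of records encrypted under that key by all agents.

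## 6. Conclusion

For near-Gaussian data and superpolynomial $L$, the best $L$-flow protects $(1+o(1))\binom m2\log L/\kappa_\epsilon$ records from reconstruction in the worst case. Two random layers attain this number without any training. Fitting the flow to the private records and to public samples cannot improve on it.

Three questions remain open. For key recovery we found the order of the threshold but not its constant. We did not treat training on additional *secret* samples, which might serve as decoys. Finally, we do not know whether layers with a short description can achieve the same security.
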